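# Sharp Equivalence of Parameter-Space and Classical Wasserstein-2 Transport for Gaussian Mixtures with a Covariance Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Mehrotra proved that quadratic transport between Gaussian mixtures, with couplings restricted to Gaussian mixtures over a compact parameter set, equals a transport problem on that set. Their theorem shows only that the common value is at least the classical cost $W_2^2$. We determine the gap in terms of the lower bound $\delta$ imposed on the component covariances.

For mixtures with strictly convex covariance envelopes, the gap is $K\delta^2+o(\delta^2)$, where $K$ is an explicit functional of the optimal map. This covers all univariate, common-covariance and spherical mixtures with compactly supported mixing laws. Without the convexity condition the gap is $o(\delta)$, and in dimension at least two the exponent $1$ cannot be increased, even for two components. We also find the exact error, of order $\sqrt{\delta\log(1/\delta)}$, in the worst-case probability of a linear chance constraint.

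## 1. Introduction

Consider the robust chance-constrained program

$$
\min_{z\in\mathcal X}\ c^\top z\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathfrak D}\mathbb P[\xi^\top z\le\beta]\ge\theta. \tag{DR-C}
$$

When the nominal law is a Gaussian mixture, one would like to describe a Wasserstein-2 ball $\mathfrak D$ through the means and covariances of Gaussian components. This paper determines how accurate such a description is.

### 1.1. Gaussian Mixture Couplings under a Covariance Floor

Let $\mathcal S=\Theta\times\Xi$ be a compact set of parameters $s=(m,Q)$ with $m\in\mathbb R^n$ and $Q\succ0$. A probability measure $\eta$ on $\mathcal S$ is a *mixing law* of $\mu$ if $\mu=\int\mathcal N(s)\,d\eta(s)$. Write $d_{\rm BW}(s,s')=W_2(\mathcal N(s),\mathcal N(s'))$. Dey and Mehrotra [8] consider two squared costs between $\mu_1$ and $\mu_2$.

- $W^{\rm mix}_{2,\mathcal S}$ is the infimum of $\mathbb E|X-Y|^2$ over couplings that are mixtures of Gaussians on $\mathbb R^{2n}$ with both marginal parameters in $\mathcal S$.
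- $W^{\rm prm}_{2,\mathcal S}$ is the infimum of $\int d_{\rm BW}^2\,d\pi$ over laws $\pi$ on $\mathcal S\times\mathcal S$ whose marginals are mixing laws of $\mu_1$ and $\mu_2$.

**Theorem 1** ([8, Theorem 3 and Appendix B.4]). *If $\mu_1,\mu_2$ have mixing laws on $\mathcal S$, then the first infimum is attained and*

$$
W^{\rm mix}_{2,\mathcal S}=W^{\rm prm}_{2,\mathcal S}\ \ge\ W_2^2(\mu_1,\mu_2). \tag{1}
$$

If point masses are admitted as components, every coupling is a Gaussian mixture and (1) is trivially an equality. The duality and convergence results of [8], however, assume compactness and a floor $Q\succeq\delta I$. We study the inequality in (1) under those restrictions.

### 1.2. Contributions

**1.2.1. Contributions to optimal transport.** Theorem 2 replaces (1) by

$$
W^{\rm mix}_{2,\mathcal S_\delta}=W^{\rm prm}_{2,\mathcal S_\delta}=W_2^2+K\delta^2+o(\delta^2).
$$

The mixtures may be finite or continuous, and a mean support of radius $O(\sqrt{\log(1/\delta)})$ suffices. The hypothesis concerns only the covariances of the given mixtures. Without it, we prove that the gap is $o(\delta)$ and can exceed $\delta^{1+\gamma}$ for any prescribed $\gamma>0$. The comparison argument of [7] gives order $\sqrt\delta$.

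**1.2.2. Regularity of the optimal map.** The expansion needs global control of the optimal map, which we prove rather than assume. Proposition 1 shows that all its derivatives grow more slowly than $e^{\varepsilon|x|^2}$ for every $\varepsilon>0$, also when the components have different covariances.

**1.2.3. Implications for robust chance constraints.** Theorem 3 shows that the worst-case violation probability over the parameter-space ball converges to its value over the classical ball. It gives the rate and the leading constant.

### 1.3. Organization

Section 2 reviews related work. Section 3 studies the classical optimal map and defines $K$. Section 4 states and proves the main theorem, and Section 5 treats chance constraints. Appendix A states the cited tools, and Appendix B contains the deferred proofs.

### 1.4. Notations and Basic Definitions

We write $\mathbb B_r$ for the closed centered ball of radius $r$, $\phi(\cdot\,;m,Q)$ for the density of $\mathcal N(m,Q)$, and $P:Q=\operatorname{tr}(PQ)$. Constants $c,C>0$ may change from line to line and never depend on $\delta$. Put

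$$
\mathcal S(R,\delta,\Lambda)=\mathbb B_R\times\{Q:\delta I\preceq Q\preceq\Lambda I\}.
$$

Fix $R_0\ge0$ and $0<\lambda\le\Lambda$. Let $\mathbb{GM}_0$ be the set of laws with a mixing law on $\mathcal S_0=\mathcal S(R_0,\lambda,\Lambda)$, and set

$$
r_\delta=3\sqrt{\Lambda\log(1/\delta)},\qquad R_\delta=5\sqrt{\Lambda\log(1/\delta)}.
$$

**Assumption 1.** The sets $\mathcal S_\delta=\Theta_\delta\times\Xi_\delta$ are compact, and $\mathcal S(R_\delta,\delta,\Lambda)\subseteq\mathcal S_\delta\subseteq\mathbb R^n\times\{Q\succeq\delta I\}$.

**Definition 1 (Tame function).** A smooth function on $\mathbb R^n$ is *tame* if it and each of its derivatives are $O(e^{\varepsilon|x|^2})$ for every $\varepsilon>0$.

Tame functions are closed under sums, products, differentiation, and composition with tame maps of linear growth. They are integrable under every law in $\mathbb{GM}_0$. We write $\tilde O(\delta^a)$ for a quantity that is $O(\delta^{a-\varepsilon})$ for every $\varepsilon>0$, uniformly over the points considered. A tame function is $\tilde O(1)$ on $\mathbb B_{R_\delta}$.

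## 2. Literature Review

Three lines of work bear on our results.

### 2.1. Distributionally Robust Optimization with Wasserstein Sets

Duality and worst-case probabilities for classical Wasserstein balls are developed in [2, 11]. The dual certificate used in Section 5 comes from this theory. Dey and Mehrotra [8] apply it to mixing laws and give a cutting-surface algorithm. Their paper is our starting point.

### 2.2. Optimal Transport with Gaussian Mixture Models

Transport between the components of finite mixtures is studied by Chen, Georgiou and Tannenbaum [4] and by Delon and Desolneux [7]. The closest earlier comparisons with $W_2$ are in [7]. Proposition 3 there shows that a non-affine optimal map does not induce a finite Gaussian mixture. Proposition 6 bounds the excess distance by square roots of average component traces, which is of order $\sqrt\delta$ for covariances $\delta I$.

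Ding and Niles-Weed [9] study small Gaussian smoothing of discrete marginals. In our problem the marginals stay fixed. Second-order expansions are known for the entropic cost [5], and [19] studies the optimality of Schrödinger bridges assembled from given mixture components.

### 2.3. Mixing Laws, Regularity, and Numerical Diffusions

Mixing laws are non-unique because the Gaussian kernel solves the heat equation [14]. Nguyen and Nguyen [17] use stopped Brownian motion to change a univariate mixing law without changing the mixture. Lemma 3 is the multivariate form of their exit operator.

Local smoothness of the optimal map follows from [3, 6]. Gwóźdź [13] proves global derivative estimates for the map from a Gaussian to its convolution with a compactly supported law. Our estimate uses Pogorelov's classical maximum-principle computation (see [10]), with a weight built from the target density.

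The drift correction in Lemma 5 follows the modified-equation method for invariant measures [1]. Lemma 7 is a Gaussian case of Wang's Harnack inequality [18].

## 3. Wasserstein-2 Transport between Gaussian Mixtures

### 3.1. Densities and Covariance Envelopes

Let $\mu\in\mathbb{GM}_0$ have mixing law $\eta$ on $\mathcal S_0$ and density $f=e^{-V}$. For $0\le h\le\lambda/2$, put $\alpha_h=\int\phi(\cdot\,;m,Q-hI)\,d\eta$.

**Definition 2 (Covariance envelope).** Let $\Xi_\eta$ be the support of the covariance marginal of $\eta$. The *covariance envelope* of $\mu$ and its gauge are

$$
E=\bigcup_{Q\in\Xi_\eta}Q^{1/2}\mathbb B_1,\qquad \|x\|_E=\min_{Q\in\Xi_\eta}\sqrt{x^\top Q^{-1}x}.
$$

We call $E$ *strictly convex* if it is convex and its boundary contains no segment.

If $\Xi_\eta$ has a largest element in the semidefinite order, then $E$ is an ellipsoid and hence strictly convex. This always holds when $n=1$, and when the covariances are equal or proportional.

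**Lemma 1.** *The following hold.*

*(a) For $k\ge1$, $|D^kf|/f+|D^kV|\le C_k(1+|x|)^k$. Moreover, $D^2V\preceq\lambda^{-1}I$.*

*(b) $V(x)=\frac12\|x\|_E^2+o(|x|^2)$ as $|x|\to\infty$. In particular, $E$ depends only on $\mu$.*

*(c) $\big|\alpha_h-f+\frac h2\Delta f-\frac{h^2}8\Delta^2f\big|\le Ch^3(1+|x|)^6f$.*

*Proof.* See Appendix B.1.

### 3.2. The Optimal Map in Data Space

Let $\mu_1,\mu_2\in\mathbb{GM}_0$ have densities $f_i=e^{-V_i}$ and envelopes $E_i$. By A.2, the optimal map $T=\nabla\psi$ is a smooth diffeomorphism with inverse $\nabla\psi^*$. Put

$$
A=D^2\psi\succ0,\qquad \mathcal E(x,y)=\psi(x)+\psi^*(y)-x^\top y\ge0 .
$$

**Lemma 2.** *Let $h_2$ be the support function of $E_2$. Uniformly over unit vectors $e$,*

$$
e^\top T(x)\le h_2(e)\|x\|_{E_1}+o(|x|).
$$

*Thus $T$ has linear growth, and $\|T(x)\|_{E_2}\le\|x\|_{E_1}+o(|x|)$ if $E_2$ is convex. The same holds for $T^{-1}$ with the indices exchanged.*

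*Proof.* See Appendix B.2.

Consequently $\mathcal E(x,y)\le C(1+|x|^2+|y|^2)$. Since $\mathcal E$ vanishes on the graph of $T$, every coupling of $\mu_1$ and $\mu_2$ satisfies

$$
\mathbb E|X-Y|^2-W_2^2=2\,\mathbb E\,\mathcal E(X,Y). \tag{2}
$$

**Proposition 1.** *If $E_1$ and $E_2$ are strictly convex, then $T$ and $T^{-1}$ are tame.*

*Proof.* See Appendix B.3.

### 3.3. The Cost of Linearizing the Optimal Map

An optimal Gaussian coupling is affine, so it cannot follow the curvature of $T$. For $\xi\sim\mathcal N(0,\Sigma)$, let $w_x(\xi)=\frac12D^2T(x)[\xi,\xi]$ and define

$$
q_x(\Sigma)=\mathbb E\big|A^{-1/2}(w_x-\mathbb Ew_x)\big|^2
=\frac12\sum_{i,j}(A^{-1})_{ij}\operatorname{tr}\big(\partial_iA\,\Sigma\,\partial_jA\,\Sigma\big),
$$

with $A$ and its derivatives evaluated at $x$. The vector $w_x-\mathbb Ew_x$ is orthogonal to affine functions of $\xi$. Therefore

$$
q_x(\Sigma)=\min_{\ell\ \text{affine}}\mathbb E\big|A^{-1/2}(\ell(\xi)-w_x(\xi))\big|^2. \tag{3}
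$$

The floors on the two marginals lead to the constant

$$
q_*(x)=\inf\{q_x(\Sigma):\Sigma\succeq I,\ \Sigma\succeq A(x)^{-2}\},\qquad K=\int q_*\,d\mu_1\in[0,\infty]. \tag{4}
$$

The infimum is unchanged if the constraints are made strict, so $q_*$ is upper semicontinuous.

The function $q_x$ is a sum of terms $\frac12\operatorname{tr}(B\Sigma B\Sigma)$ with $B$ symmetric. It is therefore nondecreasing in $\Sigma\succeq0$, and $q_*(x)\ge q_x(I)$. Since $q_x(I)$ vanishes only where $D^2T(x)=0$, we have **$K=0$ if and only if $T$ is affine**. For $n=1$,

$$
K=\frac12\int\frac{(T'')^2}{T'\,\min(1,T')^4}\,d\mu_1 .
$$

## 4. Sharp Equivalence of Parameter-Space and Classical Transport

Write $\operatorname{Gap}(\delta)=W^{\rm prm}_{2,\mathcal S_\delta}(\mu_1,\mu_2)-W_2^2(\mu_1,\mu_2)$.

**Theorem 2.** *Let $\mu_1,\mu_2\in\mathbb{GM}_0$, let Assumption 1 hold, and let $\delta\downarrow0$.*

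*(i) If both covariance envelopes are strictly convex, then $K<\infty$ and*

$$
W^{\rm mix}_{2,\mathcal S_\delta}=W^{\rm prm}_{2,\mathcal S_\delta}=W_2^2+K\delta^2+o(\delta^2).
$$

*(ii) For arbitrary envelopes, $\liminf\delta^{-2}\operatorname{Gap}(\delta)\ge K$ and $\operatorname{Gap}(\delta)=o(\delta)$.*

*(iii) Let $n\ge2$ and $\gamma\in(0,1)$. For a suitable $\mathcal S_0$, there is a two-component mixture $\mu_2$ such that, with $\mu_1=\mathcal N(0,I)$, we have $\operatorname{Gap}(\delta)\ge\delta^{1+\gamma}$ for all small $\delta$.*

Sections 4.1 and 4.2 construct couplings with exact marginals and compact parameter support. Propositions 3 and 4 then prove (i) and (ii), and Section 4.4 proves (iii).

### 4.1. Constructing Mixing Laws on a Compact Support

Let $|m|<R$ and $Q\succeq hI$, and let $Z_t$ be a standard Brownian motion. Put

$$
M_t=m+(Q-hI)^{1/2}Z_t,\qquad Q_t=Q-t(Q-hI),\qquad \tau=1\wedge\inf\{t:|M_t|=R\}.
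$$

**Lemma 3 (Sweeping).** *We have $\mathcal N(m,Q)=\mathbb E\,\mathcal N(M_\tau,Q_\tau)$.*

*Proof.* Let $Z'$ be an independent standard normal vector. Then $M_1+\sqrt hZ'\sim\mathcal N(m,Q)$. By the strong Markov property, its conditional law given the path up to $\tau$ is $\mathcal N(M_\tau,Q_\tau)$. ∎

Applying this replacement to every component is called *sweeping to level $h$ in $\mathbb B_R$*. When $(m,Q)\sim\eta$, the vector $M_1$ has density $\alpha_h$. A first consequence is a non-asymptotic bound, uniform over $\mathbb{GM}_0$.

**Proposition 2.** *If $\delta\le\lambda/2$, $u>0$ and $\mathcal S\supseteq\mathcal S(R_0+2\sqrt{n\Lambda}+u,\delta,\Lambda)$, then*

$$
W_2\le\big(W^{\rm prm}_{2,\mathcal S}\big)^{1/2}\le W_2+2\delta\sqrt{n/\lambda}+2\sqrt{2n\Lambda}\,e^{-u^2/(4\Lambda)}.
$$

*Proof.* Sweep each $\mu_i$ to level $\delta$ in the indicated ball. By A.1,

$$
\mathbb E\,d_{\rm BW}^2\big((M_\tau,Q_\tau),(M_1,\delta I)\big)\le2n\Lambda\,\mathbb P(\tau<1)\le2n\Lambda e^{-u^2/(2\Lambda)}.
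$$

For $q\ge\lambda$ we have $\sqrt q-\sqrt{q-\delta}\le\delta/\sqrt\lambda$. Hence the law of $M_1$ is within $\delta\sqrt{n/\lambda}$ of $\mu_i$ in $W_2$. On $\mathbb R^n\times\{\delta I\}$, the metric $d_{\rm BW}$ is the Euclidean distance between means. The claim follows from the triangle inequalities for Wasserstein distances on the parameter space and on $\mathbb R^n$. ∎

For finite measures, write $\nu\ge_{\rm mix}\nu'$ if $\nu-\nu'=\int\mathcal N(s)\,d\pi(s)$ for some finite measure $\pi\ge0$ on $\mathcal S(R_\delta,\delta,\Lambda)$. The next lemma absorbs the small errors caused by stopping.

**Lemma 4.** *Fix $\kappa>1$ and $\mu\in\mathbb{GM}_0$. There is $C$ such that, for small $\delta$, we have $\mu\ge_{\rm mix}\delta^C\nu$ whenever $\nu$ has a mixing law on $\mathcal S(R_\delta-1,\kappa\delta,\lambda/2)$.*

*Proof.* See Appendix B.4.

We can now prescribe a position-dependent covariance for nearly all of the mass.

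**Lemma 5.** *Let $\mu\in\mathbb{GM}_0$, and let $\Sigma(x)$ be a tame symmetric matrix field with $\Sigma\succeq\kappa^2I$ for some $\kappa>1$. Put $a=\operatorname{div}(f\Sigma)/(2f)$. There is a tame vector field $b$ such that, for small $\delta$, the parameters*

$$
s(x)=\big(x+\delta a(x)+\delta^2b(x),\ \delta\Sigma(x)\big),\qquad |x|\le r_\delta,
$$

*belong to $\mathcal S(R_\delta,\delta,\Lambda)$, and*

$$
\mu\ \ge_{\rm mix}\ (1-\delta^{9/4})\int_{\mathbb B_{r_\delta}}\mathcal N(s(x))\,d\mu(x). \tag{5}
$$

*Proof.* Write $r=r_\delta$ and $H=\Sigma-\kappa I\succeq(\kappa^2-\kappa)I$. The field $a$ is tame by Lemma 1(a). For any tame $b$, the inclusion of the parameters follows because $a,b,\Sigma$ are $\tilde O(1)$.

*Step 1: choice of $b$.* With summation over repeated indices, put

$$
P_1=a_i\partial_i+\tfrac12H_{ij}\partial_{ij},\qquad
P_2=\tfrac12a_ia_j\partial_{ij}+\tfrac12a_iH_{jk}\partial_{ijk}+\tfrac18H_{ij}H_{kl}\partial_{ijkl}.
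$$

Stars denote Lebesgue adjoints. The definition of $a$ gives $P_1^*f=-\frac\kappa2\Delta f$. Every term of $P_2^*f-\frac{\kappa^2}8\Delta^2f$ is a derivative of positive order of $f$ times a tame function. By Lemma 1(a), there is therefore a tame $b$ with

$$
\operatorname{div}(fb)=P_2^*f-\tfrac{\kappa^2}8\Delta^2f .
$$

*Step 2: a density comparison.* We show that

$$
\varrho(y):=\int_{\mathbb B_r}\phi\big(y;x+\delta a+\delta^2b,\delta H\big)f(x)\,dx\le\big(1+\tilde O(\delta^{5/2})\big)\alpha_{\kappa\delta}(y)\quad\text{on }\mathbb B_{r+1}. \tag{6}
$$

The region $|x-y|>\delta^{1/3}$ contributes at most $\exp(-\delta^{-1/4})$. This is negligible because $f(y)\ge\delta^C$. Let $\tilde\varrho(y)$ be the same integral taken over all $x$ with $|x-y|\le\delta^{1/3}$. With $t=\sqrt\delta$ and $x=y-tz$,

$$
\tilde\varrho(y)=f(y)\int_{|z|\le t^{-1/3}}F(t,z,y)\,dz,\qquad
F=e^{V(y)-V(y-tz)}\phi(z;ta+t^3b,H),
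$$

where $a,b,H$ are evaluated at $y-tz$.

For $0\le t'\le t$ and $|z|\le t^{-1/3}$, the exponential factor in $F(t',z,y)$ is bounded and the Gaussian mean tends to zero uniformly. The matrix $H^{-1}$ is bounded, and all derivatives of $V,a,b,H$ are $\tilde O(1)$. Hence there is $N_\delta=\tilde O(1)$ such that

$$
|\partial_t^kF(t',z,y)|\le N_\delta(1+|z|)^{3k}e^{-|z|^2/N_\delta},\qquad k\le5.
$$

Expand $F$ in $t$ and extend the integrals of the Taylor coefficients to $\mathbb R^n$. This gives

$$
\tilde\varrho=f\Big(\sum_{k\le4}c_kt^k+\tilde O(t^5)\Big)\quad\text{on }\mathbb B_{r+1},
$$

with continuous functions $c_k$ independent of $\delta$.

To identify them, take $\zeta\in C_c^\infty$ and $U_x\sim\mathcal N(\delta a+\delta^2b,\delta H)$. Taylor expansion of $\zeta$ yields

$$
\int\zeta\tilde\varrho=\int\mathbb E\big[\zeta(x+U_x);|U_x|\le\delta^{1/3}\big]\,d\mu
=\int\big(\zeta+\delta P_1\zeta+\delta^2(b^\top\nabla\zeta+P_2\zeta)\big)\,d\mu+O(\delta^{5/2}).
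$$

By Step 1, $f\sum_kc_kt^k=f-\frac{\kappa\delta}2\Delta f+\frac{\kappa^2\delta^2}8\Delta^2f$. Lemma 1(c), which also gives $\alpha_{\kappa\delta}\ge f/2$ on $\mathbb B_{r+1}$, proves (6).

*Step 3: compact support.* Let $\nu$ denote the integral in (5), and put

$$
\sigma=\int_{\mathbb B_{r+1}}\mathcal N(y,\kappa\delta I)\,\alpha_{\kappa\delta}(y)\,dy.
$$

Sweep $\nu$ to level $\kappa\delta$ in $\mathbb B_{r+1}$. The endpoints of paths that are not stopped early have density at most $\varrho$. All paths start in $\mathbb B_{r+1/2}$ and have covariance $\tilde O(\delta)$. By A.1, those stopped early have mass at most $\exp(-\delta^{-1/2})$, and Lemma 4 applies to their components. Thus

$$
\big(1+\tilde O(\delta^{5/2})\big)\sigma+\delta^3\mu\ \ge_{\rm mix}\ \nu .
$$

Next sweep $\mu$ to level $\kappa\delta$ in $\mathbb B_{R_\delta}$. Given the initial component and $M_1=y\in\mathbb B_{r+1}$, the path is a segment in $\mathbb B_{r+1}$ plus a Brownian bridge with covariance at most $\Lambda I/4$. By A.1, it reaches radius $R_\delta$ with probability at most $\delta^{8-o(1)}$. Hence $\mu\ge_{\rm mix}(1-\delta^3)\sigma$. Combining the two relations gives $(1+\tilde O(\delta^{5/2}))\mu\ge_{\rm mix}\nu$, which implies (5). ∎

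### 4.2. Constructing a Data-Space Coupling from Two Covariance Fields

Apply Lemma 5 to $(\mu_i,\Sigma_i)$ for $i=1,2$, obtaining $a_i,b_i,s_i$. Let $D_\delta=\{x:|x|\le r_\delta,\ |T(x)|\le r_\delta\}$.

**Lemma 6.** *Let $(\nu_x)_{x\in D_\delta}$ be a measurable family of Gaussian couplings of $\mathcal N(s_1(x))$ and $\mathcal N(s_2(T(x)))$. For small $\delta$, there is a coupling feasible for $W^{\rm mix}_{2,\mathcal S_\delta}$ of the form*

$$
(1-\delta^{9/4})\int_{D_\delta}\nu_x\,d\mu_1(x)+\nu',\qquad \nu'\ge0,\qquad \int(1+|x|^2+|y|^2)\,d\nu'=o(\delta^2).
$$

*Proof.* Subtract the $i$-th marginal of the first term from $\mu_i$. By (5) and $T_\#\mu_1=\mu_2$, the remainder $\nu_i'$ satisfies $\nu_i'\ge_{\rm mix}0$. Both remainders have the same mass $\varepsilon>0$, and A.1 gives $\varepsilon\le\delta^{9/4}+2\delta^3$. Take $\nu'=\varepsilon^{-1}\nu_1'\otimes\nu_2'$. This is a mixture of product Gaussians, and the displayed integral is $O(\varepsilon R_\delta^2)$. ∎

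### 4.3. Lower and Upper Bounds on the Gap

**Proposition 3.** *For all $\mu_1,\mu_2\in\mathbb{GM}_0$, $\liminf\delta^{-2}\operatorname{Gap}(\delta)\ge K$.*

*Proof.* Take an optimal mixture coupling and replace each component by the optimal coupling of its marginals. By A.2, each component then has the form

$$
X\sim\mathcal N(m,Q),\qquad Y=m'+G(X-m),
$$

with $G\succ0$, $Q\succeq\delta I$ and $GQG\succeq\delta I$.

*Step 1: splitting the components.* Fix $\varepsilon\in(0,1)$ and put $P=\delta Q^{-1}+\varepsilon I$. Then

$$
\varepsilon I\preceq P\preceq(1+\varepsilon)I,\qquad P\preceq G^2+\varepsilon I. \tag{7}
$$

Since $\delta P^{-1}\preceq Q$, we can write $X=M+\sqrt\delta P^{-1/2}Z$, where $Z$ is standard normal and independent of $M$ and of the component. Then $Y=M'+\sqrt\delta GP^{-1/2}Z$ with $M'=m'+G(M-m)$. Define

$$
e_\delta(x)=\inf\ 2\delta^{-2}\,\mathbb E\,\mathcal E\big(x+\sqrt\delta P^{-1/2}Z,\ y+\sqrt\delta GP^{-1/2}Z\big),
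$$

where the infimum is over all $y$ and all $P,G\succ0$ satisfying (7). This function is upper semicontinuous. By (2), $\delta^{-2}\operatorname{Gap}(\delta)\ge\mathbb E\,e_\delta(M)$.

*Step 2: the local bound.* Put $c(x)=\max(1,\|A(x)^{-2}\|)$. We claim that

$$
\liminf_k e_{\delta_k}(x_k)\ge(1+\varepsilon c(x))^{-2}q_*(x)\quad\text{whenever }\delta_k\to0,\ x_k\to x. \tag{8}
$$

Assume the left side is finite and pass to a subsequence attaining it. Choose almost minimizing $y_k,G_k,P_k$, with $P_k\to P$. Let $(X_k,Y_k)$ be the corresponding arguments of $\mathcal E$. Locally uniformly in $Z$,

$$
\Delta_k:=\frac{Y_k-T(X_k)}{\delta_k}=\ell_k(Z)-w_x(P^{-1/2}Z)+o(1),
$$

where

$$
\ell_k(Z)=\frac{y_k-T(x_k)}{\delta_k}+\frac{G_k-A(x_k)}{\sqrt{\delta_k}}P_k^{-1/2}Z .
$$

For $x'$ in a compact set, convexity and $D^2\psi^*\succ0$ give $\mathcal E(x',y)\ge c\min(|y-T(x')|^2,1)$. Therefore $\mathbb E[\min(|\Delta_k|^2,\delta_k^{-2});|Z|\le1]$ is bounded. The affine maps $\ell_k$ are thus bounded in measure on the unit ball, so their coefficients are bounded.

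It follows that $G_k\to A(x)$ and, along a subsequence, $\ell_k\to\ell$. Since $D^2\psi^*(T(x))=A(x)^{-1}$, for each $Z$ we have

$$
2\delta_k^{-2}\mathcal E(X_k,Y_k)\to\big|A(x)^{-1/2}\big(\ell(Z)-w_x(P^{-1/2}Z)\big)\big|^2.
$$

By Fatou's lemma and (3), the left side of (8) is at least $q_x(P^{-1})$. The limit of (7) shows that $(1+\varepsilon c(x))P^{-1}$ is feasible in (4). This proves (8).

*Step 3: integration.* Since $\mathbb E|X-M|^2\le n\delta/\varepsilon$, the law of $M$ converges to $\mu_1$. Skorokhod representation, Fatou's lemma and (8) give

$$
\liminf\delta^{-2}\operatorname{Gap}(\delta)\ge\int(1+\varepsilon c(x))^{-2}q_*(x)\,d\mu_1(x).
$$

Let $\varepsilon\downarrow0$ and use monotone convergence. ∎

**Proposition 4.** *(a) If both envelopes are strictly convex, then $K<\infty$ and $\limsup\delta^{-2}\operatorname{Gap}(\delta)\le K$. (b) For arbitrary envelopes, $\operatorname{Gap}(\delta)=o(\delta)$.*

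*Proof of (a).* By Proposition 1, $A$ and $A^{-1}$ are tame.

*Step 1: a nearly optimal field.* The field $\Sigma^0=2(I+A^{-2})$ is strictly feasible in (4), and $q_x(\Sigma^0(x))$ is tame. Hence $K<\infty$.

Let $\Sigma^1,\Sigma^2,\dots$ be a dense sequence of constant symmetric matrices. For $j\ge0$, let $O_j$ be the open set where $\Sigma^j$ is strictly feasible. Then $q_*(x)=\inf\{q_x(\Sigma^j):x\in O_j\}$. Given $\varepsilon>0$, dominated convergence yields a finite Borel partition $F_0,\dots,F_N$ of $\mathbb R^n$ with

$$
F_j\subseteq O_j,\qquad \sum_j\int_{F_j}q_x(\Sigma^j)\,d\mu_1<K+\varepsilon.
$$

By inner regularity we may take $F_1,\dots,F_N$ compact, moving the remainder into $F_0$. Choose smooth cutoffs $0\le\chi_j\le1$, equal to one on $F_j$, with disjoint compact supports in $O_j$. Put

$$
\Sigma_1=\Sigma^0+\sum_{j=1}^N\chi_j(\Sigma^j-\Sigma^0),\qquad \Sigma_2=(A\Sigma_1A)\circ T^{-1}.
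$$

If the supports are close enough to the sets $F_j$, then $\int q_x(\Sigma_1)\,d\mu_1<K+2\varepsilon$. Both fields are tame. They satisfy $\Sigma_i\succ I$ everywhere and $\Sigma_i\succeq2I$ outside a compact set, so Lemma 5 applies.

*Step 2: matching the drifts.* Let

$$
L_i\zeta=\frac{\operatorname{div}(f_i\Sigma_i\nabla\zeta)}{2f_i}=a_i^\top\nabla\zeta+\tfrac12\Sigma_i:D^2\zeta.
$$

For test functions $\zeta,\zeta'$, the definition of $\Sigma_2$ gives

$$
\int\nabla(\zeta\circ T)^\top\Sigma_1\nabla(\zeta'\circ T)\,d\mu_1=\int\nabla\zeta^\top\Sigma_2\nabla\zeta'\,d\mu_2 .
$$

Integrating by parts shows that $L_1(\zeta\circ T)=(L_2\zeta)\circ T$. This identity is local, so it applies to the coordinate functions:

$$
a_2(T(x))-A(x)a_1(x)=\mathbb E\,w_x(\xi),\qquad \xi\sim\mathcal N(0,\Sigma_1(x)). \tag{9}
$$

*Step 3: the cost.* In Lemma 6, let $\nu_x$ be the law of

$$
X=x+\sqrt\delta\,\xi+(\delta a_1+\delta^2b_1)(x),\qquad
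Y=T(x)+\sqrt\delta A(x)\xi+(\delta a_2+\delta^2b_2)(T(x)).
$$

Uniformly on $D_\delta$, the event $|\xi|>\delta^{-1/10}$ contributes less than any power of $\delta$ to $\mathbb E\,\mathcal E(X,Y)$. On its complement, tameness, Taylor's formula and (9) give

$$
Y-T(X)=-\delta\big(w_x(\xi)-\mathbb Ew_x\big)+\tilde O(\delta^{3/2})(1+|\xi|^3).
$$

Also, $2\mathcal E(X,Y)=(Y-T(X))^\top D^2\psi^*(y')(Y-T(X))$ for some $y'$ between $Y$ and $T(X)$, and

$$
D^2\psi^*(y')=A(x)^{-1}+\tilde O(\delta^{1/2})(1+|\xi|).
$$

Hence $2\int\mathcal E\,d\nu_x=\delta^2q_x(\Sigma_1(x))+\tilde O(\delta^{5/2})$. Lemma 6 and (2) give $\operatorname{Gap}(\delta)\le(K+2\varepsilon+o(1))\delta^2$. Let $\varepsilon\downarrow0$.

*Proof of (b).* Let $0\le\chi\le1$ be smooth and compactly supported. Define

$$
\Sigma_1=2I+2\chi A^{-2},\qquad \bar\Sigma_2=2I+2\chi A^2,\qquad \Sigma_2=\bar\Sigma_2\circ T^{-1}.
$$

These fields are constant outside compact sets, so Lemma 5 applies. Use optimal Gaussian couplings in Lemma 6. Since $a_i,b_i\in L^2(\mu_i)$, expanding $d_{\rm BW}^2$ gives

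$$
\operatorname{Gap}(\delta)\le\delta\int\Big[2(x-T)^\top(a_1-a_2\circ T)+d_{\rm BW}^2\big((0,\Sigma_1),(0,\bar\Sigma_2)\big)\Big]d\mu_1+O(\delta^2).
$$

Integration by parts with cutoffs, using $A\succ0$ and Lemma 2, shows that $\int\operatorname{tr}A\,d\mu_1=\int T^\top\nabla V_1\,d\mu_1<\infty$. It then gives

$$
2\int(x-T)^\top a_1\,d\mu_1=\int(A-I):\Sigma_1\,d\mu_1.
$$

The same argument applies to $T^{-1}$. The coefficient of $\delta$ is therefore

$$
\int\Big[A:\Sigma_1+A^{-1}:\bar\Sigma_2-2\operatorname{tr}\big(\Sigma_1^{1/2}\bar\Sigma_2\Sigma_1^{1/2}\big)^{1/2}\Big]d\mu_1 .
$$

Where $\chi=1$, we have $\bar\Sigma_2=A\Sigma_1A$ and the integrand vanishes. Where $\chi=0$, it is at most the integrable function $2\operatorname{tr}(A+A^{-1})$. On compact sets it is bounded independently of $\chi$. Let $\chi$ decrease to the indicator of a ball, and then let the radius tend to infinity. The coefficient tends to zero. ∎

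### 4.4. Sharpness for Non-Convex Envelopes

**Lemma 7.** *Let $(X,Y)$ be jointly Gaussian conditionally on a component, with conditional covariance of $X$ at least $\delta I$. Let $G$ be the conditional regression matrix of $Y$ on $X$. For $v\in\mathbb R^n$, $p>1$ and Borel sets $F$,*

$$
\mathbb P\big((X+v,Y+Gv)\in F\big)\le\mathbb P\big((X,Y)\in F\big)^{1/p}\exp\frac{|v|^2}{2(p-1)\delta}.
$$

*Proof.* Given the component, the shift leaves the independent residual $Y-GX$ unchanged. Its likelihood ratio is that of $\mathcal N(m+v,Q)$ to $\mathcal N(m,Q)$. The $L^{p/(p-1)}$ norm of this ratio is $\exp\big(v^\top Q^{-1}v/(2(p-1))\big)$. Apply Hölder's inequality jointly in the component and $(X,Y)$. ∎

*Proof of Theorem 2(iii).* First let $n=2$. Put $v_\pm=(\pm1,1)/\sqrt2$ and $\varepsilon=\sqrt\gamma/200$, and define

$$
\mu_2=\tfrac12\mathcal N(0,Q_+)+\tfrac12\mathcal N(0,Q_-),\qquad Q_\pm=v_\pm v_\pm^\top+\varepsilon^2v_\mp v_\mp^\top .
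$$

Take $\mathcal S_0=\mathcal S(0,\varepsilon^2,1)$. The law $\mu_2$ concentrates near the cross $\mathcal C=\mathbb Rv_+\cup\mathbb Rv_-$.

*Step 1: two bounds on $\mathcal E$.* Both marginals are invariant under $J(x_1,x_2)=(-x_1,x_2)$. Uniqueness of $T$ gives $\psi\circ J=\psi$, so

$$
\mathcal E(x,y)=\mathcal E(Jx,y)-2x_1y_1\ge-2x_1y_1. \tag{10}
$$

Lemma 2 gives $|T(x)|\le|x|+o(|x|)$, whence $\psi^*(y)\ge|y|^2/3-C$. Applied to $T^{-1}$ along $\mathcal C$, it gives $\psi^*(tv_\pm)\le t^2/2+o(t^2)$. Every $y$ lies in the convex hull of the four points of $\mathcal C$ with norm $\sqrt2|y|$. Hence $\psi^*(y)\le|y|^2+o(|y|^2)$, and so $\psi(x)\ge|x|^2/5-C$.

If $|x|$ is large and $\mathcal E(x,y)\le1$, these bounds imply $|x|^2/6+|y|^2/3\le|x||y|$. Thus

$$
|x|/6\le|y|\le3|x|. \tag{11}
$$

*Step 2: crossing the symmetry axis is costly.* Let $(X,Y)$ be an optimal mixture coupling and $r=\sqrt{\gamma\log(1/\delta)}$. Define

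$$
\mathcal A=\{|X_1|\le\sqrt\delta,\ r\le X_2\le r+1\},\qquad
F=\{(x,y):\mathcal E(x,y)>\sqrt\delta\ \text{ or }\operatorname{dist}(y,\mathcal C)>r/100\}.
$$

Then $\mathbb P(\mathcal A)=\delta^{(1+\gamma)/2+o(1)}$. By (2), Markov's inequality and a Gaussian tail bound,

$$
\mathbb P((X,Y)\in F)\le\frac{\operatorname{Gap}(\delta)}{2\sqrt\delta}+2\delta^2. \tag{12}
$$

For integers $|j|\le31$, put $(X^j,Y^j)=(X+j\sqrt\delta e_1,\ Y+j\sqrt\delta Ge_1)$. We claim that for small $\delta$, on $\mathcal A$, at least one of these pairs lies in $F$.

Suppose not. By (11), $r/6\le|Y^j|\le6r$ for every $j$. Since $Y^j$ is within $r/100$ of $\mathcal C$,

$$
|Y^j_1|\ge\frac{r/6-r/100}{\sqrt2}-\frac r{100}>\frac r{10}.
$$

The points $Y^j$ are equally spaced on a line, with spacing at most $12r/62<r/5$. All $Y_1^j$ therefore have the same sign. For $j=31$ or $j=-31$, the coordinate $X_1^j$ has the opposite sign and magnitude at least $30\sqrt\delta$. Then (10) gives $\mathcal E(X^j,Y^j)\ge6r\sqrt\delta>\sqrt\delta$, a contradiction.

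*Step 3: conclusion.* Lemma 7 and a union bound give $\mathbb P(\mathcal A)\le C_p\,\mathbb P((X,Y)\in F)^{1/p}$. Choose $p>1$ with $p(1+\gamma)/2<1/2+\gamma$. Then (12) yields $\operatorname{Gap}(\delta)\ge\delta^{1+\gamma}$ for small $\delta$.

For $n>2$, take the product of each marginal with $\mathcal N(0,I_{n-2})$. This leaves $W_2$ unchanged. Projecting an optimal mixture coupling onto the first two coordinates preserves Gaussian components and the floor, and does not increase the cost. The argument above applies to the projected coupling. ∎

## 5. Worst-Case Probability of the Robust Chance Constraint

Fix $\hat\mu\in\mathbb{GM}_0$ and a nonzero decision $z$ in (DR-C). Rescale $(z,\beta)$ so that $|z|=1$. Define

$$
p_0=\sup_{W_2^2(\hat\mu,\mu)\le\rho}\mu\{y:z^\top y>\beta\},\qquad
p_\delta=\sup_{W^{\rm prm}_{2,\mathcal S_\delta}(\hat\mu,\mu)\le\rho}\mu\{y:z^\top y>\beta\}.
$$

The second supremum is over the full parameter-space ball, in which the nominal mixing law is free. The algorithm of [8] fixes that law at the fitted atoms, and so works with a subset of this ball.

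Let $d=\beta-z^\top X$ with $X\sim\hat\mu$, and suppose $0<\rho<\mathbb E\,d_+^2$. Define $t_*>0$ and $m_*>0$ by

$$
\mathbb E[d^2;0<d<t_*]=\rho,\qquad m_*=\mathbb E[d;0<d<t_*].
$$

**Theorem 3.** *Under Assumption 1, $p_0=\mathbb P(d<t_*)$ and*

$$
p_0-p_\delta=\Big(\frac{2m_*}{t_*^2}+o(1)\Big)\sqrt{\delta\log(1/\delta)} .
$$

The formula for $p_0$ is classical [2, 11]. The new statement is the expansion.

*Proof.* Write $\omega=\sqrt{\delta\log(1/\delta)}$ and $\bar p=\mathbb P(d<t_*)$. Let $g$ be the positive continuous density of $d$.

*Lower bound on $p_\delta$.* Sweep $\hat\mu$ to level $\delta$ in the ball of radius $R_\delta-t_*-1$. Early stopping has probability $O(\delta^3)$. The variable $d'=\beta-z^\top M_1$ has a uniformly bounded density. By Lemma 1, its law is within $O(\delta)$ of that of $d$ in total variation.

Fix $c>2m_*/(t_*^2g(t_*))$ and put $t=t_*-c\omega$. Translate every component with $\tau=1$ and $0<d'<t$ by $(d'+\omega)z$. The new parameters lie in $\mathcal S_\delta$. For small $\delta$, the cost is at most

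$$
\mathbb E[(d+\omega)^2;0<d<t]+O(\delta)=\rho+\omega\big(2m_*-ct_*^2g(t_*)\big)+o(\omega)\le\rho .
$$

A translated component gives mass at most $\sqrt\delta$ to $\{z^\top y\le\beta\}$. The components with $d'\le0$ give it total mass $O(\sqrt\delta)$, because $d'$ has a bounded density. Hence $p_\delta\ge\bar p-cg(t_*)\omega-o(\omega)$. Letting $c$ decrease to its lower bound gives

$$
p_\delta\ge\bar p-\big(2m_*/t_*^2+o(1)\big)\omega. \tag{13}
$$

*Upper bound on $p_\delta$.* For any coupling with $X\sim\hat\mu$ and $\mathbb E|X-Y|^2\le\rho$, put $h=z^\top Y-\beta$ and

$$
S=\big(1-d_+^2/t_*^2\big)_+-\mathbf 1_{\{h>0\}}+(h+d)^2/t_*^2 .
$$

We have $S\ge0$, since $(h+d)^2\ge d_+^2$ when $h>0$. As $h+d=z^\top(Y-X)$, we also have $\mathbb ES\le\bar p-\mathbb P(h>0)$. Together with (13) and $p_\delta\le p_0$, this proves $p_0=\bar p$.

Now choose a feasible mixture coupling with $\mathbb P(h>0)\ge p_\delta-\delta$. Then $\mathbb ES\le p_0-p_\delta+\delta=O(\omega)$. On $\{-\omega\le h\le0\}$ we have $S\ge1-2\omega/t_*$, so this event has probability $O(\omega)$.

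The variable $h$ is a Gaussian mixture with variances at least $\delta$. For $\vartheta\in(0,1)$ and $p$ with $(p-1)/p>\vartheta^2$, Lemma 7 gives

$$
\mathbb P(0<h\le\vartheta\omega)\le(C\omega)^{1/p}\,\delta^{-\vartheta^2/(2(p-1))}\longrightarrow0 .
$$

On $\{0<d<t_*,\ h\le0\}$ we have $S\ge1-d^2/t_*^2$. Since $\mathbb ES\to0$ and the law of $d$ is fixed, this event also has vanishing probability. Finally, $S\ge2\vartheta\omega d/t_*^2$ on $\{0<d<t_*,\ h>\vartheta\omega\}$. Therefore

$$
p_0-p_\delta+\delta\ge\mathbb ES\ge\big(2\vartheta m_*/t_*^2-o(1)\big)\omega.
$$

Let $\vartheta\uparrow1$. ∎

## 6. Conclusion

Under a covariance floor $\delta$, parameter-space transport exceeds the classical cost by $K\delta^2+o(\delta^2)$ when the covariance envelopes are strictly convex. For general mixtures the excess is $o(\delta)$, and no larger exponent holds for all pairs in dimension at least two. Linear chance constraints are more sensitive to the floor, with an error of exact order $\sqrt{\delta\log(1/\delta)}$. We have not determined the exact exponent for a given pair of non-convex envelopes.

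## Appendix A. Known Results and Tools

**A.1. Gaussian concentration** [15]. Let $(G_t)_{t\in[0,1]}$ be a continuous centered Gaussian process in $\mathbb R^n$ with $\operatorname{Cov}G_t\preceq\sigma^2I$. Then

$$
\mathbb P\big(\sup_t|G_t|\ge\mathbb E\sup_t|G_t|+u\big)\le e^{-u^2/(2\sigma^2)}.
$$

The expectation is at most $\sqrt n$ for a standard normal vector, $2\sqrt n$ for standard Brownian motion, and $4\sqrt n$ for the standard bridge.

**A.2. Optimal maps.** Between smooth positive densities on $\mathbb R^n$ with finite second moments, the unique optimal map is the gradient of a convex function and a smooth diffeomorphism [6, Theorem 1]. Between nondegenerate Gaussians, it is affine with symmetric positive definite linear part, and [12]

$$
d_{\rm BW}^2=|m-m'|^2+\operatorname{tr}\big(Q+Q'-2(Q^{1/2}Q'Q^{1/2})^{1/2}\big).
$$

**A.3. Interior Monge–Ampère estimates** ([3]; [10, Chapter 4]). Let $\Omega$ be a convex domain with $\mathbb B_1\subseteq\overline\Omega\subseteq\mathbb B_n$. Let $v$ be convex and vanish on $\partial\Omega$. Suppose that $\det D^2v$ is $1$-Lipschitz with values in $[1/2,2]$. Then $c_n\le|\min v|\le C_n$. Moreover, the ball of radius $c_n$ about the minimum point lies in $\Omega$, and $\|v\|_{C^{2,1/2}}\le C_n$ on that ball.

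**A.4. Parabolic Harnack inequality** [16]. Let $v\ge0$ solve $\partial_tv=H:D^2v$ on $\mathbb B_R\times(0,t_1]$, where $H$ is constant and $c^{-1}I\preceq H\preceq cI$. For $y,y'\in\mathbb B_{R-1}$ and $0<t<t'\le t_1$,

$$
v(y,t)\le v(y',t')\exp\Big[C(n,c)\Big(1+\frac{|y-y'|^2}{t'-t}+\frac{t'-t}{\min(1,t)}\Big)\Big].
$$

## Appendix B. Omitted Proofs

### B.1. Proof of Lemma 1

(a) Each component satisfies $|D^k\phi|\le C_k(1+|x|)^k\phi$, and integration gives the bound for $f$. The derivative $D^k\log f$ is a polynomial of weighted degree $k$ in the quantities $D^jf/f$, which gives the bound for $V$. Each function $e^{|x|^2/(2\lambda)}\phi(x;m,Q)$ is log-convex. By Hölder's inequality, so is their mixture, and hence $D^2V\preceq\lambda^{-1}I$.

(b) Every component in the support of $\eta$ is at most $C\exp(-\frac12\|x\|_E^2+C|x|)$. For the reverse bound, cover $\Xi_\eta$ by finitely many open $\varepsilon$-balls centered in $\Xi_\eta$. Each has positive mass. Keeping a ball that contains a minimizer in the definition of $\|x\|_E$ gives

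$$
f(x)\ge c_\varepsilon\exp\big(-\tfrac12\|x\|_E^2-C\varepsilon|x|^2-C|x|\big).
$$

Let $|x|\to\infty$ and then $\varepsilon\downarrow0$.

(c) We have $\partial_h\phi(x;m,Q-hI)=-\frac12\Delta\phi(x;m,Q-hI)$ and $\phi(x;m,Q-hI)\le2^{n/2}\phi(x;m,Q)$. Apply Taylor's formula in $h$ and integrate against $\eta$. ∎

### B.2. Proof of Lemma 2

Let $y=T(x)$ and $0<\varepsilon\le1/2$. If $|x'-x-e|\le\varepsilon$, monotonicity of $T$ gives

$$
e^\top T(x')+\varepsilon|T(x')|\ge e^\top y-\varepsilon|y| .
$$

By Lemma 1(b), this ball of points $x'$ has $\mu_1$-mass $\exp(-\frac12\|x\|_{E_1}^2+o(|x|^2))$, uniformly in $e$. For each component $Y=m+Q^{1/2}Z$ of $\mu_2$,

$$
e^\top Y+\varepsilon|Y|\le2R_0+(h_2(e)+\varepsilon\sqrt\Lambda)|Z|.
$$

Comparing masses through $T_\#\mu_1=\mu_2$ and using A.1, we obtain

$$
e^\top y-\varepsilon|y|\le(h_2(e)+\varepsilon\sqrt\Lambda)\|x\|_{E_1}+o(|x|).
$$

Taking $\varepsilon=1/2$ and $e=y/|y|$ proves linear growth. Letting $\varepsilon\downarrow0$ then proves the main bound. If $E_2$ is convex, use $\|y\|_{E_2}=\max_e e^\top y/h_2(e)$. ∎

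### B.3. Proof of Proposition 1

*Step 1: distant sections are relatively small.* Let $\Omega_x=\{x':\mathcal E(x',T(x))<1\}$. We show that

$$
\sup_{x'\in\Omega_x}\big(|x'-x|+|T(x')-T(x)|\big)=o(|x|). \tag{14}
$$

By Lemma 2, $\psi^*\le C(1+|y|^2)$, so $\psi\ge c|x|^2-C$. It follows that $\Omega_x\subseteq\mathbb B_{C|x|}$ for large $|x|$.

Take $r_k=|x_k|\to\infty$ and $x_k'\in\Omega_{x_k}$. The functions $\psi^{(k)}(z)=r_k^{-2}\psi(r_kz)$ are locally equi-Lipschitz. Along a subsequence they converge locally uniformly to a convex function $\psi_\infty$, and

$$
r_k^{-1}\big(x_k,x_k',T(x_k),T(x_k')\big)\to(z,z',p,p').
$$

Then $p\in\partial\psi_\infty(z)$ and $p'\in\partial\psi_\infty(z')$. The definition of $\Omega_{x_k}$ gives $\psi_\infty(z')=\psi_\infty(z)+p^\top(z'-z)$, so also $p\in\partial\psi_\infty(z')$.

We claim that $q\in\partial\psi_\infty(w)$ implies $\|q\|_{E_2}=\|w\|_{E_1}$. Let $w_k$ minimize $\psi^{(k)}(\cdot)-q^\top(\cdot)+\frac12|\cdot-w|^2$. Then $w_k\to w$ and $\nabla\psi^{(k)}(w_k)=q+w-w_k\to q$. Lemma 2, applied to $T$ and to $T^{-1}$, gives the two inequalities.

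Every point of the segment $[z,z']$ has subgradient $p$, so this segment lies in a level set of $\|\cdot\|_{E_1}$. Strict convexity forces $z=z'$. Then $[p,p']\subseteq\partial\psi_\infty(z)$ lies in a level set of $\|\cdot\|_{E_2}$, so $p=p'$. This proves (14).

*Step 2: the Hessian.* In this step write $V=V_1$ and $U=V_2$, and let subscripts denote derivatives. The Monge–Ampère equation is $\log\det D^2\psi=U(\nabla\psi)-V$. Let $(\psi^{ij})=A^{-1}$ and $L=\psi^{ij}\partial_{ij}-U_j(\nabla\psi)\partial_j$. Differentiation gives

$$
L\psi_k=-V_k,\qquad L\psi_{11}=\psi^{ia}\psi^{jb}\psi_{ij1}\psi_{ab1}+U_{ab}\psi_{a1}\psi_{b1}-V_{11}.
$$

The function $H(y)=|y|^2/(2\lambda)-U(y)$ is convex by Lemma 1(a). Fix $x$ with $r=|x|$ large, and put $u=1-\mathcal E(\cdot,T(x))$. Maximize

$$
\log u+\log\psi_{ee}+H(\nabla\psi)
$$

over $\Omega_x$ and unit vectors $e$. The maximum is attained at an interior point $\bar x$. Rotate coordinates so that $e=e_1$ and $D^2\psi(\bar x)$ is diagonal. At $\bar x$, the first-order condition is $\psi_{11i}/\psi_{11}=-u_i/u-H_i\psi_{ii}$, and

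$$
\begin{aligned}
L\log u&=-\frac{n+\nabla U^\top\nabla u}{u}-\sum_i\frac{u_i^2}{u^2\psi_{ii}},\\
L\log\psi_{11}&\ge\sum_{i>1}\frac{\psi_{11i}^2}{\psi_{11}^2\psi_{ii}}+U_{11}\psi_{11}-\frac1{\lambda\psi_{11}},\\
L[H(\nabla\psi)]&\ge H_{11}\psi_{11}-\nabla H^\top\nabla V .
\end{aligned}
$$

By the first-order condition, the $i$-th summand in the second line is at least $u_i^2/(u^2\psi_{ii})+2u_iH_i/u$. The three left sides have nonpositive sum. Therefore

$$
\frac{\psi_{11}}\lambda\le\frac{n+(|\nabla U|+2|\nabla H|)|\nabla u|}{u}+\frac{u_1^2}{u^2\psi_{11}}+\frac1{\lambda\psi_{11}}+|\nabla H||\nabla V| .
$$

All these gradients are $O(r)$, and $0<u\le1$. Multiplying by $u^2\psi_{11}$ gives $(u\psi_{11})^2\le Cr^2(1+u\psi_{11})$, so $u\psi_{11}\le Cr^2$ at $\bar x$. Since $u(x)=1$, maximality and (14) give

$$
\|A(x)\|\le Cr^2\exp\big(H(T(\bar x))-H(T(x))\big)\le e^{o(|x|^2)} .
$$

The same argument for $\psi^*$, together with the linear growth of $T$, gives $\|A(x)^{-1}\|\le e^{o(|x|^2)}$.

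*Step 3: higher derivatives.* Choose $M=e^{o(|x|^2)}$ with $M\ge2+|x|$ such that $M^{-1}I\preceq A\preceq MI$ on $x+\mathbb B_1$. Let $h=c_0M^{-5}$ with $c_0$ small. The section $\{\mathcal E(\cdot,T(x))<h\}$ lies between the balls about $x$ of radii $\sqrt{2h/M}$ and $\sqrt{2hM}$.

By John's lemma, this section is the image under $z\mapsto x_0+Jz$ of a domain as in A.3, where

$$
\|J\|\le\sqrt{2hM},\qquad \|J^{-1}\|\le n\sqrt{M/(2h)}.
$$

Define $\sigma>0$ by $\sigma^n=(\det J)^2\det A(x)$, and put $v(z)=\sigma^{-1}\big(\mathcal E(x_0+Jz,T(x))-h\big)$. Then $\det D^2v=\det A(x_0+Jz)/\det A(x)$.

The Monge–Ampère equation gives $|\nabla\log\det A|\le CM^2$ on $x+\mathbb B_1$. For a small fixed $c_0$, A.3 therefore applies. It shows that $\sigma$ is comparable to $h$, and that $v$ is uniformly bounded in $C^{2,1/2}$ near its minimum point $z_0=J^{-1}(x-x_0)$.

The function $v$ solves $\log\det D^2v=F(z,\nabla v)$, where

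$$
F(z,p)=V_2(T(x)+\sigma J^{-\top}p)-V_2(T(x))-V_1(x_0+Jz)+V_1(x).
$$

Both $J$ and $\sigma J^{-\top}$ have norm $O(M^{-2})$. By Lemma 1(a), every derivative of $F$ is bounded on bounded sets, uniformly in $x$. The equation is uniformly elliptic near $z_0$, so repeated interior Schauder estimates give $|D^kv(z_0)|\le C_k$. Scaling back,

$$
|D^k\psi(x)|\le C_kM^{3k}=e^{o(|x|^2)},\qquad k\ge2.
$$

Thus $T$ is tame. Exchanging $\mu_1$ and $\mu_2$ proves the same for $T^{-1}$. ∎

### B.4. Proof of Lemma 4

Write $\mathcal S=\mathcal S(R_\delta,\delta,\Lambda)$. For $\zeta\in C_0(\mathbb R^n)$, the function $U_\zeta(s)=\int\zeta\,d\mathcal N(s)$ is continuous on $\mathcal S$.

The cone $\{\int_{\mathcal S}\mathcal N(s)\,d\pi:\pi\ge0\}$ is weak-$*$ closed. Indeed, for strictly positive $\zeta$, the function $U_\zeta$ is bounded below by a positive constant on $\mathcal S$. Hence the masses $\pi(\mathcal S)$ are eventually bounded along any convergent net of mixtures, and a subnet of the measures $\pi$ converges.

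By the separation theorem, it is therefore enough to prove

$$
U_\zeta(m,Q)\le\delta^{-C}U_\zeta(m_0,Q_0) \tag{15}
$$

whenever $U_\zeta\ge0$ on $\mathcal S$, $(m,Q)\in\mathcal S(R_\delta-1,\kappa\delta,\lambda/2)$ and $(m_0,Q_0)\in\mathcal S_0$.

Put $t_0=(\kappa-1)\delta/\Lambda$ and

$$
v(y,t)=U_\zeta\big(y,\ Q+(t-t_0)(Q_0-Q)\big),\qquad y\in\mathbb B_{R_\delta},\quad 0\le t\le1+t_0 .
$$

These covariances lie between $\delta I$ and $\Lambda I$, so $v\ge0$. Also $\partial_tv=\frac12(Q_0-Q):D^2v$, and this coefficient matrix lies between $\lambda I/4$ and $\Lambda I/2$.

Apply A.4 at $y=y'=m$ along the times $t_0,2t_0,4t_0,\dots$ until the time lies in $[1/4,1/2]$. This takes $O(\log(1/\delta))$ steps, each costing a constant factor. One more application reaches $(m_0,1+t_0)$ and costs $\exp(C(1+R_\delta^2))$. The total factor is at most $\delta^{-C}$, which proves (15). ∎
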